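# The Price of Odometry Errors for Source Seeking in Three-Dimensional Obstacle Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how long a robot without position measurements needs to reach the minimizer of a convex signal among obstacles in $\mathbb R^3$. The robot takes steps of bounded length and senses the signal and the free space exactly within a fixed radius. The environment satisfies a clearance condition. Let $D$ be the initial distance to the source and $S$ the size of the obstacle surface at the scale of the robot. With exact odometry, $O(D+S)$ steps suffice. We prove that arbitrarily small pose errors square this cost in the worst case, up to logarithmic factors. For sufficiently small, independent, isotropic errors of known law, a randomized algorithm that stores one number between steps needs $O(D+S^2\log S)$ steps in expectation. Conversely, for every nondegenerate such law, there are environments with $D,S\le s$ in which every algorithm needs $\Omega(s^2/\log s)$ steps. If the errors are bounded but adversarial, there are environments in which every deterministic algorithm can be made to fail and every randomized one needs $\exp(\Omega(\sqrt S))$ steps. The lower bounds hold even if the robot has unlimited memory and knows the map, its initial pose, and the current range and bearing of the source.**

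***Index Terms*—Algorithm design and analysis, bug algorithms, lower bounds, random walks, source seeking, stochastic systems.**

## I. Introduction

Source seeking is meant for robots that cannot measure their position. Away from obstacles little is lost, since the signal itself shows the way. When an obstacle blocks the descent, the robot must search its surface for an exit. It can then matter whether the robot is able to tell where it has already been.

Ramírez-Llanos and Martínez [1] pose the source-seeking problem in $\mathbb R^n$, with a fixed step size and an uncertain body frame. They treat obstacles in the plane, conjecture that the running time resembles that of a classical bug algorithm, and leave the complexity open. Aerial and underwater vehicles, however, move in three dimensions. We ask what the lack of position costs there, for the best possible algorithm.

The two cases differ for a geometric reason. In the plane, the normal to a wall determines the robot's frame. In space, it leaves one rotation undetermined. If the wall and the signal are both symmetric under that rotation, then no local sensor can detect drift along it. We show that this blind spot changes the order of the running time.

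### A. Literature Review

Stochastic source seeking without position measurements is analyzed in [2] for obstacle-free environments and is applied among obstacles in [3]. Navigation functions give convergence among convex obstacles under conditions on their curvature and on the conditioning of the signal [4]. Odometry errors are modeled in [5], where a hidden target is located through a range and bearing relay.

In the plane, bug algorithms with exact position have path length linear in the distance and the obstacle perimeters [6]. The deterministic algorithm of Taylor and LaValle [7] needs neither position nor odometry, and is the closest positive result to ours. The Pledge algorithm tolerates small errors in sensing and motion [8]. Online navigation in higher dimensions is studied in [9] for a robot that knows its position.

On graphs, a robot without markers cannot in general recognize visited vertices [10]. A random walk covers a graph of bounded degree in quadratic expected time [11]. Quadratic lower bounds are known for deterministic traversal sequences [12], and finite automata cannot search all three-dimensional mazes [13]. These lower bounds rest on a lack of metric information, of randomness, or of memory. Our robot has all three, so its confusion must be produced by the geometry. The observation that heading errors make unaided motion diffusive [14] is one ingredient of Section VII.

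Our algorithm uses several known ideas. Its descent step is the ball-proximal step of [15], whose iterates are self-contracted [16]. Lemma 1 adapts the mean-width argument of [17]. The wall step is a data-augmentation step in the sense of [18]. Its analysis uses the resistance bound of [19] and the nearest-neighbor counting argument of [20].

### B. Statement of Contributions

For the model of Section III, we bound the worst-case expected number of steps over instances with $D,S\le s$. Here $\eta$ bounds the position and attitude errors in one step.

| Pose errors | Upper bound | Lower bound |
|---|---|---|
| None | $O(s)$ (Theorem 2) | $\Omega(s)$ (trivial) |
| Random, as in Assumption 2 | $O(s^2\log s)$ if $\eta\le10^{-5}$ (Theorem 1) | $\Omega(s^2/\log s)$ (Theorem 3) |
| Bounded, adversarial | Not addressed | $\exp(\Omega(\eta^3\sqrt s))$; infinite for deterministic algorithms (Theorem 4) |

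The main result is the second row. It shows that a random walk on the walls is optimal up to logarithmic factors, however small the errors are. The constant in the lower bound depends on the error law, but the exponent does not. The third row shows that randomization is necessary if robustness to bounded errors is required. We are not aware of earlier lower bounds of this kind for robots with arbitrarily accurate odometry and unlimited memory.

## II. Preliminaries

### A. Notation

We write $B(x,r)$ for a closed Euclidean ball and $\angle Q$ for the angle of a rotation $Q\in\mathrm{SO}(3)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### B. A Fact From Topology

An open connected subset of $\mathbb R^3$ with connected complement has connected boundary [21]. In particular, if $X$ is closed and connected, then each component of $\mathbb R^3\setminus X$ has connected boundary.

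### C. Perturbed Self-Contracted Sequences

**Lemma 1 (Length bound):** Let $y_0,\dots,y_N\in\mathbb R^3$ and $e_0,\dots,e_{N-1}\ge0$ satisfy
$$\|y_{i+1}-y_j\|\le\|y_i-y_j\|+e_i\qquad\text{for all } i<j .$$
Then, with $C_0=2\cdot10^4$,
$$\sum_i\|y_{i+1}-y_i\|\le C_0\Big(\|y_0-y_N\|+\sum_ie_i\Big).$$

*Proof:* Put $e_{ij}=e_i+\dots+e_{j-1}$. Summing the hypothesis gives
$$\|y_j-y_l\|\le\|y_i-y_l\|+e_{ij},\qquad i\le j\le l. \tag{1}$$
For a unit vector $\theta$, let $h_i(\theta)=\max_{j\ge i}(\theta^\top y_j-10e_{ij})$. Then
$$h_i-h_{i+1}+10e_i=\max\Big\{0,\ \min_{j>i}\big(\theta^\top(y_i-y_j)+10e_{ij}\big)\Big\}. \tag{2}$$

Fix $i$ and let $a_j=\|y_j-y_i\|$. Call $j>i$ *active* if $10e_{ij}<7a_j/6$. For inactive $j$, the term in the minimum is at least $a_j/6$ for every $\theta$.

For active $j$, put $v_j=(y_j-y_i)/a_j$. If $j<l$ are active, (1) gives $\|y_j-y_l\|\le a_l+a_j/8$. Squaring yields $v_j^\top v_l\ge-1/8$. If there are active indices, let $q$ be the point of least norm in the convex hull of the $v_j$. It is a convex combination of at most four of them, so
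$$\|q\|^2\ge\tfrac98\cdot\tfrac14-\tfrac18>\tfrac19 .$$
Since $v_j^\top q\ge\|q\|^2$, the active terms are also at least $a_j/6$ whenever $\|\theta+q/\|q\|\|\le1/6$. This cap has normalized area $1/144$.

Finally, $\|y_{i+1}-y_i\|\le2a_j+e_i$ for all $j>i$. The spherical average of (2) is therefore at least $(\|y_{i+1}-y_i\|-e_i)/1728$. Sum over $i$, and note that $h_0-h_N\le\|y_0-y_N\|$ by (1). ∎

## III. Problem Statement

The signal is a convex function $f:\mathbb R^3\to\mathbb R$ with a unique minimizer $p^*$. It need not be differentiable. The free space is a closed set $\mathcal E\subset\mathbb R^3$ with nonempty compact boundary. The *clearance* of a point is $d(x)=\operatorname{dist}(x,\mathbb R^3\setminus\mathcal E)$.

The robot starts at $p_0$, and $D=\|p_0-p^*\|$. We let $S$ be the least number of unit balls that cover $\partial\mathcal E$. For surfaces that are smooth at unit scale, $S$ is comparable to the area.

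**Assumption 1 (On the clearance):** We have $d(p_0)\ge4$ and $d(p^*)\ge4$. Every point with $d\ge2$ is joined to $p^*$ by a path on which $d\ge1$.

**Remark 1:** Assumption 1 holds if $\mathcal E$ is the closed $4$-neighborhood of a compact path-connected set $\Lambda$ containing $p_0$ and $p^*$. Indeed, join a point $x$ with $d(x)\ge2$ to its nearest point of $\Lambda$. At distance $t$ from $x$ on this segment, $d\ge\max\{2-t,t\}\ge1$. •

The robot has pose $(p_k,R_k)\in\mathcal E\times\mathrm{SO}(3)$. At time $k$ it receives a *view*, consisting of the set
$$\{z\in B(0,10):p_k+R_kz\in\mathcal E\}$$
and the function $z\mapsto f(p_k+R_kz)$ on that set. It then chooses $u_k\in B(0,9)$, which *commands* the point $p_k+R_ku_k$. The segment to that point, and the ball of radius $\eta$ around it, must lie in $\mathcal E$. The pose evolves by
$$p_{k+1}=p_k+R_ku_k+\xi_k,\qquad R_{k+1}=Q_kR_k, \tag{3}$$
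where $\|\xi_k\|\le\eta$, $\angle Q_k\le\eta$, and $\eta\le1$.

An *algorithm* is any measurable rule, possibly randomized, that chooses $u_k$ from the past views and commands. Its running time is
$$T=\inf\{k:\|p_k-p^*\|\le1\}.$$

We consider three kinds of errors. Odometry is *exact* if $\eta=0$. Errors are *adversarial* if they may depend on the past and on the current command, but not on the algorithm's future random choices. Errors are *random* if they satisfy the following.

**Assumption 2 (On the random errors):** Each pair $(\xi_k,Q_k)$ is independent of the past and of $u_k$. It has a fixed law $\mu$, known to the robot, with two properties.

1. $\mu$ is invariant under $(\xi,Q)\mapsto(O\xi,OQO^\top)$ for all $O\in\mathrm{SO}(3)$.
2. Near $(0,I)$, $\mu$ dominates a positive multiple of the product of Lebesgue and Haar measure.

An example is the uniform law on $\{\|\xi\|\le\eta,\ \angle Q\le\eta\}$.

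**Remark 2:** The view is an idealized sensor, and our upper bounds rely on it. The lower bounds apply equally to any sensor that can be simulated from the view, such as the contact and intensity sensors of [1], with or without measurement noise. •

## IV. Proposed Algorithm

Let $\eta\le10^{-5}$. The robot stores a record value $m$. It may descend from any point of
$$A_m=\{x:d(x)\ge4,\ f(x)\le m\}.$$
When no such point is nearby, it walks randomly in the layer $\Omega=\{1/2\le d\le6\}$.

A naive random walk is not adequate. Steps cannot be undone exactly, and a small bias near the walls could accumulate along a passage. We therefore build the error law into the walk.

Let $\delta=1/100$, let $\zeta$ be uniform on $B(0,\delta)$, and let $\kappa$ be the density of $\zeta+\xi_k$. This density is radial and vanishes outside $B(0,2\delta)$. It is at most $\kappa_0=1/\operatorname{vol}B(0,\delta)$, with equality on $B(0,3\delta/4)$.

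---
**Algorithm 1:** Source seeking with random pose errors.

Set $m=\infty$. At each step, with $p$ the current position:

1. *Descent.* If $\operatorname{dist}(p,A_m)\le1$, let $o$ be a nearest point of $A_m$, and let $y$ minimize $f$ on $B(o,1)$. Set $m=f(y)$ and command $y$.
2. *Wall step.* Otherwise, draw $x\in\Omega$ with density proportional to $\kappa(p-x)$, draw a fresh $\zeta$, and command $x+\zeta$.
---

Both operations can be computed from the current view, and neither uses $R_k$. Descents are admissible because $B(o,4)\subset\mathcal E$. Wall steps are admissible because they have length at most $4\delta$ and start within $2\delta$ of $\Omega$. Once $y=p^*$, the robot stays within $\eta$ of the source forever.

## V. Convergence Analysis

We call $o$ and $y$ the *origin* and *target* of a descent. A descent is *final* if $y=p^*$, and *blocked* if $d(y)<4$. A *phase* is a maximal run of wall steps. We first bound the number of descents and then the length of the phases.

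**Lemma 2 (Counting descents):** There are at most $CS$ blocked descents, and each phase directly follows one of them. If an initial part of the run has $N$ nonfinal descents and $W$ wall steps, then $N\le C(D+S+W)$.

*Proof:* Let $o_i,y_i$ belong to the $i$th nonfinal descent, and put $K_i=\{f\le f(y_i)\}$. A point of $K_i$ in the interior of $B(o_i,1)$ would be a local minimizer of $f$, hence equal to $p^*$. Thus $y_i$ is the projection of $o_i$ on $K_i$, and $\operatorname{dist}(o_i,K_i)=1$.

All later origins and targets lie in $K_i$, so the origins are at mutual distance at least $1$. The origin of a blocked descent lies within distance $5$ of $\partial\mathcal E$. Hence there are at most $CS$ blocked descents.

Put $y_0=o_1=p_0$ and $e_i=\|o_{i+1}-y_i\|$ for $i<N$. If descent $i$ is not blocked, then $y_i\in A_m$. The next step is then a descent, and $e_i\le2\eta$. If descent $i$ is blocked and is followed by $t$ wall steps, then $e_i\le2+t$. Therefore
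$$\sum_ie_i\le2\eta N+CS+W .$$

For $z\in K_{i+1}$, the projection property gives
$$\|y_{i+1}-z\|\le\|o_{i+1}-z\|\le\|y_i-z\|+e_i .$$
Lemma 1 thus applies to $y_0,\dots,y_N,p^*$, with $e_N=0$. Since $\|y_{i+1}-y_i\|\ge1-e_i$ for $i<N$, we obtain
$$N\le C_0D+(C_0+1)\sum_ie_i .$$
The claim follows because $2\eta(C_0+1)<1/2$. ∎

Let $L=\{1\le d\le5\}$. The next lemma shows that an exit can always be reached within $L$.

**Lemma 3 (Existence of an exit):** Let Assumption 1 hold, and suppose $2\le d(y)\le5$. Then the component $\Gamma$ of $L$ containing $y$ has a point $z$ with $d(z)\ge4$ and $f(z)\le f(y)$.

*Proof:* Let $z$ minimize $f$ on the compact set $\Gamma$. If $z=p^*$ or $d(z)=5$, we are done. Suppose that neither holds. By convexity, $f<f(z)$ on the segment $(z,p^*]$, so this segment avoids $\Gamma$. It must therefore contain points with $d<1$ arbitrarily close to $z$.

Let $X$ be the component of $\{d\ge1\}$ containing $p^*$. Assumption 1 gives $\Gamma\subset X$. Every point with $d<1$ lies in an open unit ball disjoint from $X$. Only finitely many components of $\mathbb R^3\setminus X$ can contain such a ball near $z$. Hence one component $U$ contains points of the segment arbitrarily close to $z$, and $z\in\partial U$.

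Since $p^*\in X$, the segment $(z,p^*]$ also meets $\partial U$. By Section II-B, $\partial U$ is connected. It lies in $\{d=1\}$ and contains $z$, so $\partial U\subset\Gamma$. This is a contradiction. ∎

Tile space by closed cubes of side $\delta/10$. Let $\mathcal G$ be the graph whose vertices are the cubes meeting $L$, with touching cubes adjacent. It has at most $CS$ vertices. The cubes meeting any connected subset of $L$ form a connected subgraph.

**Lemma 4 (Hitting time of the wall walk):** Let Assumption 2 hold, and suppose $2\le d(x)\le9/2$. Let $\Delta$ be a vertex of $\mathcal G$ at finite graph distance $\rho$ from a cube containing $x$. Repeated wall steps from $x$ reach $\Delta$ in expected time at most $CS(\rho+1)$.

*Proof:* Define
$$Z(p)=\int_\Omega\kappa(p-w)\,dw,\qquad J(p,p')=\int_\Omega\kappa(p-w)\kappa(p'-w)\,dw .$$
The positions form a Markov chain on $\{Z>0\}$ with transition density $P(p,p')=J(p,p')/Z(p)\le\kappa_0$. Since $J$ is symmetric, the chain is reversible for the measure $\pi=Z\,dp$. The mass of $\pi$ is $\operatorname{vol}\Omega\le CS$. On the cubes of $\mathcal G$ we have $Z=1$, and $J\ge c$ between adjacent cubes.

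Let $\tau\ge1$ be the hitting time of $\Delta$. Let $P_\Delta g$ equal $Pg$ off $\Delta$ and zero on $\Delta$. Let $\varphi$ equal $P(x,\cdot)$ off $\Delta$ and zero on $\Delta$. For $0<\beta<1$, set
$$u=\sum_{t\ge0}\beta^tP_\Delta^t\varphi,\qquad M=\sup u<\infty .$$
By reversibility, $P_\Delta^t\varphi$ is the $\pi$-density of the position at time $t+1$ on the event $\tau>t+1$. Hence
$$\sum_{t\ge0}\beta^t\,\mathbb P(\tau>t+1)=\int u\,d\pi\le CSM. \tag{4}$$

We have $u=\varphi+\beta P_\Delta u$. Outside $B(x,4\delta)$, this gives $u\le\beta M$. It follows that
$$M\le\kappa_0+\kappa_0\int_{B(x,8\delta)}u\,dp. \tag{5}$$
The same equation bounds the energy of $u$:
$$\tfrac12\iint J(p,p')\big(u(p)-u(p')\big)^2\,dp\,dp'=\int u(u-Pu)\,d\pi\le\int u\varphi\,d\pi\le M. \tag{6}$$

For adjacent cubes, the squared difference of the means of $u$ is at most $C$ times their contribution to (6). Each cube meeting $B(x,8\delta)$ is joined to $\Delta$ by a simple path of length at most $\rho+C$, and $u=0$ on $\Delta$. By the Cauchy–Schwarz inequality, the mean of $u$ on such a cube is at most $C\sqrt{(\rho+1)M}$.

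Now (5) gives $M\le C(\rho+1)$. Let $\beta\uparrow1$ in (4). ∎

**Theorem 1 (Upper bound with random errors):** Let Assumptions 1 and 2 hold with $\eta\le10^{-5}$. For every convex $f$ with a unique minimizer, Algorithm 1 satisfies
$$\mathbb E[T]\le C\big(D+S^2\log(2S)\big),$$
where $C$ is an absolute constant.

*Proof:* Let phase $j$ start at $x_j$ with record $m_j$. Let $\bar o_j$ be the origin of the descent just before it. That descent is blocked, so the path from $\bar o_j$ through its target to $x_j$ lies in $L$. The cubes of $\bar o_j$ and $x_j$ are therefore at graph distance at most a constant $C_1$.

Let $\rho_j$ be the graph distance from the cube of $x_j$ to the nearest vertex meeting $A_{m_j}$. It is finite by Lemma 3. The phase is over by the time the robot enters that cube. By Lemma 4, its conditional expected length is at most $CS(\rho_j+1)$.

We bound $\sum_j\rho_j$ along every run. If $i>j$, then $\bar o_i\in A_{m_j}\cap L$. Hence the cubes of $\bar o_i$ and $\bar o_j$ are at distance at least $\rho_j-C_1$.

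Fix an integer $t\ge1$ and consider the phases with $\rho_j\ge C_1+2t$. The graph balls of radius $t-1$ around the cubes of their origins are disjoint, and each has at least $t$ vertices. There are thus at most $|\mathcal G|/t$ such phases. By Lemma 2, there are at most $CS$ phases in all, so
$$\sum_j(\rho_j+1)\le CS+2\sum_{t=1}^{|\mathcal G|}\frac{|\mathcal G|}{t}\le CS\log(2S).$$
The expected number of wall steps is therefore at most $CS^2\log(2S)$. Lemma 2 bounds the remaining steps. ∎

**Theorem 2 (Upper bound with exact odometry):** Let Assumption 1 hold and let $\eta=0$. There is a deterministic algorithm with $T\le C(D+S)$ for every convex $f$ with a unique minimizer.

*Proof:* The robot can now fix the grid in its initial frame. Replace each phase by a depth-first search of the current component of $\mathcal G$, moving between cube centers. Among the points of these cubes with $d\ge4$, let $o$ minimize $f$. By Lemma 3, $o\in A_m$. The robot walks to the cube of $o$ and descends from $o$.

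Unless this descent is final, the new record is below $f(o)$. By Lemma 3, a later phase in the same component would contradict the choice of $o$. Each component is thus searched at most once, and $W\le CS$. The proof of Lemma 2 applies unchanged. ∎

## VI. Lower Bound for Random Errors

Here $f(x)=\|x\|$, so every view reveals the range and bearing of the source. We build a cave in which the robot repeatedly loses track of which way is forward. In this section, constants may depend on $\mu$.

### A. The Environment

Let $n$ be a large integer, and let $\ell=A\log n$, with $A$ to be chosen. Define three *levels*, the spheres of radii
$$r_0=10^5n,\qquad r_1=r_0+\ell+80,\qquad r_2=r_1+\ell+80 .$$

For $i=-n,\dots,n$, take a regular hexagon on the unit sphere, with side $10^3/r_0$ and center on the equator at longitude $10^4i/r_0$. Orient it so that three alternate sides face south, northwest and northeast. We form a graph $\Lambda$ as follows.

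1. Draw those three sides on level $r_1$ and the other three on level $r_0$. Join them by six radial edges at the vertices. The resulting closed curve is *ring* $i$.
2. From the midpoint of each side on level $r_1$, draw a radial edge, called a *trunk*, out to level $r_2$.
3. On level $r_2$, join the northeast trunk of ring $i$ to the northwest trunk of ring $i+1$ by a great-circle arc. The south trunks are dead ends.
4. From ring $n$, draw the same arc as if ring $n+1$ existed, and continue radially from its end to the origin.

Let $\mathcal E$ be the closed $4$-neighborhood of $\Lambda$, and let $p_0$ be the tip of the south trunk of ring $0$. Assumption 1 holds by Remark 1, and
$$D\le Cn,\qquad S\le Cn\ell. \tag{7}$$
For large $n$, edges without a common endpoint are more than $100$ apart. The robot must enter ring $n$ before it can reach the source.

A *shaft* is the tube around a radial edge between consecutive levels $r_a$ and $r_{a+1}$. Its *core* is the part with $r_a+40\le\|x\|\le r_{a+1}-40$. Within distance $20$ of a core, $\mathcal E$ is a round cylinder whose axis passes through the source.

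Removing the cores leaves *chambers*. Apart from the two ends of the chain, these are of four kinds:

- a *fork* on level $r_1$, with a trunk and two inward shafts, called *branches*;
- a *bend* on level $r_0$, with two shafts;
- a *link* on level $r_2$, with two shafts;
- a *cap* at the end of a south trunk.

Chambers of the same kind, together with their shafts, are congruent under rotations about the source. A half-turn about a radial axis exchanges the two shafts of a bend or link. *The half-turn about the trunk of a fork exchanges its two branches.*

A *stay* is a maximal run of steps starting in a given core. It is a *crossing* if it ends on the side opposite to where it began, in which case the robot *arrives* in a new chamber. Steps have length at most $10$, so a crossing takes at least $\ell/20$ steps.

### B. Reduction to a Game

The *ideal run* follows (3), with one change. At the end of each crossing, the pose is rotated about the axis of the shaft by an independent uniform angle.

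**Lemma 5 (A long shaft erases the azimuth):** For any algorithm, the real and ideal runs can be coupled so that they agree for $t$ steps with probability at least $1-Cte^{-c\ell}$.

*Proof:* Let $g_\theta$ denote rotation of a pose by $\theta$ about the axis of a shaft. During a stay, $g_\theta$ preserves the view and the admissible commands. By Assumption 2, it also commutes with the transition law.

Choose $\varepsilon>0$ such that $\mu$ dominates a multiple of the uniform law on $\{\|\xi\|\le\varepsilon,\ \angle Q\le\varepsilon\}$. Let $V_\varepsilon$ be the corresponding set of poses around a commanded pose. The commanded position is within distance $4$ of the axis. Hence $g_\theta V_{\varepsilon/2}\subset V_\varepsilon$ for $|\theta|\le\varepsilon/10$. Also, $g_\theta$ preserves the product of Lebesgue and Haar measure.

Each step of a stay can therefore be generated as follows. With a fixed probability $c_0>0$, the step is *mixing*. The new pose is then $g_\omega h'$, where $h'$ is uniform on $V_{\varepsilon/2}$ and $\omega$ is independent and uniform on $[-\varepsilon/10,\varepsilon/10]$. Otherwise, the new pose is drawn from the residual law.

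By equivariance, all the rotations $g_\omega$ can be postponed to the end of the stay. The views, the commands, the duration of the stay and its exit side do not depend on the values of these angles. Given these data and the number $j$ of mixing steps, the postponed angle is a sum of $j$ independent copies of $\omega$.

Some convolution power of the law of $\omega$ dominates a multiple of the uniform law on the circle. The postponed angle is thus within $Ce^{-cj}$ of uniform in total variation.

By Hoeffding's inequality, the probability that a stay lasts at least $\ell/20$ steps with $j<c_0\ell/40$ is at most $Ce^{-c\ell}$. The coupling therefore fails in a given stay with probability at most $Ce^{-c\ell}$. There are at most $t$ stays in $t$ steps. ∎

The *port game* is played on the graph whose vertices are the chambers and whose edges are the shafts. After each move, the player is told only one of five *arrival types*: fork by trunk, fork by branch, bend, link, or cap.

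The player may stop, or may leave by any shaft, naming it relative to the shaft of entry. This naming is unambiguous except in a fork entered by its trunk. There, the two branches are called first and second according to a fresh fair coin that the player does not see.

**Lemma 6 (Reduction):** In the ideal run, until the robot enters ring $\pm n$, its sequence of chambers is distributed as a play of the port game under some randomized strategy.

*Proof:* For each arrival type, fix a model chamber with a marked shaft. At each arrival, choose a *chart*. This is a rotation about the source that maps the model onto the actual chamber and the marked shaft onto the shaft of entry. A fork entered by its trunk has two charts, and we choose between them with a fair coin.

Express the pose in the current chart. Until the next arrival, the view is a function of this chart pose. Its transition law does not depend on the chart, by Assumption 2.

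At the next arrival, the change of charts maps the axis of the exit shaft in the old model to the marked axis of the new model. Any two rotations that do so differ by a rotation about the marked axis. The uniform angle in the ideal run absorbs this difference. Consequently, given the past, the law of the new chart pose depends only on the old chart pose and the new arrival type. In particular, the new chart pose is independent of the new coin.

A player who is told the arrival types can therefore simulate the chart poses and run the algorithm on the resulting views. The player names the shaft that the simulated robot crosses. ∎

### C. Analysis of the Game

We extend the chain of rings infinitely in both directions. This does not affect the play before ring $\pm n$ is entered.

**Lemma 7 (Every strategy is diffusive):** Starting from the cap of ring $0$, any strategy enters ring $n$ or $-n$ within $q$ moves with probability at most $48(q+1)/n^2$.

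*Proof:* When the player enters a ring by a trunk, the coin selects one of the two orientations of the ring. Until the player leaves the ring, the arrival types are the same for both outcomes. So if the player leaves by a different trunk, each of the other two trunks has conditional probability $1/2$. In particular, if the player came from a link and leaves by a different trunk, it arrives in a cap with conditional probability $1/2$.

Let $M_j$ be the ring index at the $j$th arrival in a cap, with $M_0=0$. Let $N_j$ be the largest distance from $M_j$ of a ring entered before the next such arrival. If there is no next arrival, keep the sequence $M$ constant from then on and set the later $N$'s to zero.

To reach distance $t$, the player must change trunks $t-1$ times after coming from a link, without arriving in a cap. Conditionally on the past,
$$\mathbb P(N_j\ge t)\le2^{1-t},\qquad \mathbb E[N_j^2]\le\sum_{t\ge1}(2t-1)2^{1-t}=6 .$$

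Reflecting the chain about ring $M_j$ fixes the current cap and preserves the arrival types and the rules of the game. Hence $M_{j+1}-M_j$ is conditionally symmetric. Since $|M_{j+1}-M_j|\le N_j$, the sequence $(M_j)$ is a martingale whose increments have variance at most $6$.

Entering ring $\pm n$ within $q$ moves requires $|M_j|\ge n/2$ or $N_j\ge n/2$ for some $j\le q$. By Doob's inequality, the first event has probability at most $24q/n^2$. By Chebyshev's inequality, the second has probability at most $24(q+1)/n^2$. ∎

**Theorem 3 (Lower bound with random errors):** Let $\mu$ satisfy Assumption 2, with any $\eta\in(0,1]$. There is $c_\mu>0$ with the following property. For all sufficiently large $s$, there is an instance with $f(x)=\|x\|$, satisfying Assumption 1 and $D,S\le s$, on which every algorithm has
$$\mathbb P\Big(T\le c_\mu\frac{s^2}{\log s}\Big)\le\frac12 .$$
This holds even if the algorithm is given $\mathcal E$, $f$ and $(p_0,R_0)$.

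*Proof:* Let $t=\lfloor n^2\ell/8000\rfloor$. In $t$ steps there are at most $n^2/400$ crossings. By Lemmas 6 and 7, the ideal run enters ring $n$ within $t$ steps with probability at most $1/4$, for large $n$.

Choose $A$ so large that the coupling error in Lemma 5 is at most $1/4$. Then $\mathbb P(T\le t)\le1/2$. By (7), we may take $n$ to be a small constant multiple of $s/\log s$, which makes $t$ of order $s^2/\log s$.

The instance is fixed and the algorithm was arbitrary, so prior knowledge of the instance is already allowed. ∎

## VII. Lower Bound for Bounded Errors

The proof of Theorem 1 uses the symmetry of the errors. We now show that some assumption beyond boundedness is necessary.

Let $e_3$ point north, and let $f(x)=\|x\|$. Let $\mathcal E_r$ be the closed $4$-neighborhood of the union of the sphere $\|x\|=r$ and the segment $[0,re_3]$. This is a spherical gallery with one shaft leading to the source. Take $p_0=-re_3$. Assumption 1 holds, $D=r$, and $S$ is of order $r^2$.

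**Theorem 4 (Lower bound with adversarial errors):** Let $\eta\in(0,1]$, and let $r$ be sufficiently large in terms of $\eta$. The following hold in $\mathcal E_r$, even if the instance is known to the robot.

1. For every deterministic algorithm, there is a sequence of errors bounded by $\eta$ for which $T=\infty$.
2. There is a randomized adversary against which every algorithm has $\mathbb P(T\le e^{c\eta^3r})\le1/2$, where $c>0$ is absolute.

*Proof:* Write $\nu=p/\|p\|$, and call $z=\nu^\top e_3$ the *height*. The adversary only rotates the commanded pose about the source. While $z\le1/2$, the shaft is out of sight, so these rotations affect neither the views nor the commands. We may therefore analyze the gallery without its shaft and condition on the algorithm's random choices. The commands are then fixed. Each changes $\nu$ by at most $10/r$ and commutes with the adversary's rotations.

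Divide time into blocks of $\tau=\tau_1+\tau_2$ steps, where
$$\tau_1=\lceil\pi/\eta\rceil,\qquad\tau_2=\lceil200\tau_1/\eta\rceil .$$
Consider a block that starts at direction $\nu$ and height $z$. The adversary tosses a fair coin and acts in two stages.

*Turn.* On heads, in each of the first $\tau_1$ steps, it rotates by $\pi/\tau_1$ about the ray through the commanded position. This causes no position error. All these axes are within $10\tau_1/r$ of $\nu$. The product $H$ of the rotations therefore satisfies
$$\|H-H_\nu\|\le10\pi\tau_1/r,$$
where $H_\nu$ is the half-turn about $\nu$. On tails, the adversary does nothing in these steps.

*Push.* If $|z|\le1/2$, then in each of the last $\tau_2$ steps it rotates by $\eta/(2r)$ about the fixed axis that moves $\nu$ due south. The product $G$ has angle $\alpha=\eta\tau_2/(2r)\ge100\tau_1/r$. For large $r$,
$$(G\nu)^\top e_3\le z-\tfrac45\alpha .$$

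All these errors are bounded by $\eta$. Within a block, the height changes by at most $b=11\tau/r$.

Suppose $|z|\le1/2$. Let $w$ be the direction at the end of the block if there were no errors during it. Then $\|w-\nu\|\le10\tau/r$, and the actual final direction is $Gw$ or $GHw$. Since $(w+H_\nu w)/2=(w^\top\nu)\nu$, we have, for large $r$,
$$\Big\|\frac{w+Hw}2-\nu\Big\|\le\frac{5\pi\tau_1}r+\frac{50\tau^2}{r^2}\le\frac{3\alpha}{10}.$$
The average of the two possible final heights is thus at most $z-\alpha/2$.

For part 1, the adversary can compute $w$ in advance, and chooses the better outcome of the coin. Then $z\le-1/2+2b<0$ at all times.

For part 2, put $\lambda=\alpha/b^2$, so that $\lambda\ge c\eta^3r$. By Hoeffding's lemma, $e^{\lambda z}$, sampled at the starts of blocks, is a supermartingale while $|z|\le1/2$. Each excursion of the sampled height above $-1/2$ starts below $-1/4$. It therefore reaches $0$ with probability at most $e^{-\lambda/4}$.

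The robot cannot see the shaft before such an excursion occurs, and at most $t$ excursions begin within $t$ steps. Hence $\mathbb P(T\le t)\le te^{-\lambda/4}$. Take $t=e^{\lambda/8}$. ∎

## VIII. Conclusion

For the sensing model considered here, we have determined the worst-case cost of source seeking among obstacles in three dimensions with small random pose errors, up to logarithmic factors. The cost is linear in the obstacle surface with exact odometry and quadratic with such errors. Memory, a map, and exact range and bearing do not remove the loss. Under bounded adversarial errors, no deterministic algorithm succeeds in every environment, and randomized ones can need exponential time.

The lower bounds are worst-case statements that use smooth, symmetric walls. They do not say that typical environments are this hard. Three questions remain open: the factor $\log^2s$ between Theorems 1 and 3, the exact growth rate under adversarial errors, and whether Theorem 1 holds with only contact sensing and noisy point measurements of the signal.
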